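# A short proof of the acceptance limits for MCMC with stochastic autoregressive proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norton and Fox determined the high-dimensional limit of the expected acceptance probability of Metropolis-Hastings algorithms with stochastic autoregressive proposals, both for Gaussian targets and for changes of measure from a Gaussian. They used Lyapunov's theorem in the first case and a martingale central limit theorem in the second. We derive both results from one exact identity, with no central limit theorem. For a Gaussian target, the log acceptance ratio is exactly normal, in every dimension, given the midpoint of the current and proposed states. The argument needs weaker hypotheses, gives the expected squared jump size as well, and shows that the correction terms in the non-Gaussian formula always vanish. An example shows that a lower bound on the precision matrix, which the original proof uses implicitly, cannot simply be omitted.

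## 1. Introduction

A Metropolis-Hastings (MH) algorithm with a stochastic AR(1) proposal draws, from the state $x\in\mathbb R^d$, the candidate

$$y=Gx+g+\Sigma^{1/2}\nu,\qquad \nu\sim\mathrm N(0,I),\tag{1}$$

where $G\in\mathbb R^{d\times d}$, $g\in\mathbb R^d$, $\Sigma$ is symmetric positive definite (s.p.d.), and $\nu$ is independent of $x$. Write $q(x,y)$ for the density of $y$ given $x$. Our targets $\pi_d$ are probability measures of the form

$$\frac{\mathrm d\pi_d}{\mathrm d\tilde\pi_d}=\mathrm e^{-\phi_d},\qquad \tilde\pi_d=\mathrm N(A^{-1}b,A^{-1}),\tag{2}$$

with $A$ s.p.d. The next state $x'$ equals $y$ with probability

$$\alpha=1\wedge\exp\big(\phi_d(x)-\phi_d(y)+Z\big),\qquad Z=\log\frac{\tilde\pi_d(y)q(y,x)}{\tilde\pi_d(x)q(x,y)},$$

and equals $x$ otherwise.

Since the work on random-walk Metropolis [7] and Langevin proposals [8], tuning rules have been derived from the limit of the equilibrium mean of $\alpha$ as $d\to\infty$. Beskos, Roberts and Stuart [2] extended this approach to changes of measure from a product law. Norton and Fox [5] treated convergent proposals (1) in which $G$ and $\Sigma$ are functions of $A$, a class that includes the simplified Langevin algorithm and, for Gaussian targets, hybrid Monte Carlo (HMC). Their main result is the limit for the targets (2), [5, Thm. 5.5]. Its Gaussian counterpart, [5, Thm. 4.2], has different hypotheses and allows large steps. We prove both.

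The proofs in [5] split $Z$ into a sum over coordinates and show that the sum is asymptotically normal. Under $\tilde\pi_d$ the terms are independent and Lyapunov's theorem applies. Under $\pi_d$ they are dependent, and the argument starts again with a martingale central limit theorem, supported by a law of large numbers, uniform integrability, and moment bounds of all orders.

Later work has simplified the case of independent terms. The limiting mean of $Z$ is minus half its limiting variance. This was traced to reversibility and volume preservation for HMC in [1], and to the MH formula itself by Vogrinc and Kendall [10]. Calvo, Sanz-Alonso and Sanz-Serna [3] cover HMC for general Gaussian targets, and Dobson, Sanz-Serna and Zygalakis [4] give a unified account for scaled product targets. These arguments still rely on a central limit theorem, and they do not cover the dependence created by $\phi_d$.

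We condition instead on the midpoint $w=(x+y)/2$. Under $\tilde\pi_d$ this gives

$$Z=\sqrt V\,\zeta-V/2,$$

where $V$ is a function of $w$, and $\zeta$ is standard normal and independent of $w$. The Gaussian theorem then reduces to a bound on the variance of $V$. For the non-Gaussian theorem we replace the weight $\mathrm e^{-\phi_d(x)}$ by $\mathrm e^{-\phi_d(w)}$, which is independent of $\zeta$ and factors out of the expectation.

Conditioning has been used before in this subject. For random-walk Metropolis, fixing the increment $y-x$ leads to exact formulas [9]. For Langevin proposals, fixing $x$ leads to a normal approximation [6]. We have not seen the midpoint used in this way. We also borrow three steps from earlier work, and reprove each: the coordinate expansion of $Z$ from [5], the observation that $\phi_d(x)-\phi_d(y)$ is negligible from [2], and the deletion of one coordinate to compute jump sizes from [1, 5].

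One point in the statement of [5, Thm. 5.5] needs care. Its proof uses the norm comparison [5, (15)] with a constant independent of $d$, which presumes that the smallest eigenvalue of $A$ stays away from zero. This follows from the stated hypotheses when the regularity exponent $r$ is below $1/2$, and those hypotheses exclude $r=1/2$. For $r>1/2$ the statement read without this presumption is false, as Section 6.2 shows. We therefore make the presumption explicit.

Section 2 proves the midpoint identity, and Section 3 expresses $Z$ in the notation of [5]. Gaussian and non-Gaussian targets are treated in Sections 4 and 5. Examples and a discussion follow in Sections 6 and 7. The theorems are proved in the appendix.

### 1.1. Notation

The symbols $\mathrm E$ and $\mathrm{Var}$, independence, and all modes of convergence refer to $x\sim\tilde\pi_d$ with $y$ given by (1). We write $\mathrm E_{\pi_d}$ when $x\sim\pi_d$ instead. Limits are as $d\to\infty$, sums run over $i=1,\dots,d$, and $\Phi$ is the standard normal distribution function.

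Except in Section 2, $G$ and $\Sigma$ are functions of $A$, and $G$ has spectral radius below one. Coordinates are taken in an orthonormal eigenbasis of $A$, so that $A$, $G$ and $\Sigma$ are diagonal, with entries $\lambda_i^2$, $G_i$ and $\Sigma_i$. All of these may vary with $d$. Following [5], put

$$\tilde g_i=1-G_i,\quad \hat g_i=1-G_i^2,\quad \mu_i=\frac{b_i}{\lambda_i^2},\quad \tilde\mu_i=\frac{g_i}{\tilde g_i},\quad \tilde\lambda_i^2=\frac{\hat g_i}{\Sigma_i},\quad r_i=1-\frac{\tilde\lambda_i^2}{\lambda_i^2},\quad \tilde r_i=\frac{\lambda_i^2}{\tilde\lambda_i^2}.$$

Abbreviate $a_i=\lambda_i(\mu_i-\tilde\mu_i)$, which is $\lambda_i\hat r_i$ in [5], and $c_i=(\tilde r_i\hat g_i)^{1/2}=\lambda_i\Sigma_i^{1/2}$. The results of [5] are phrased in terms of

$$\begin{aligned}
T_{0i}&=a_i^2(\tfrac12r_i\hat g_i-\tilde g_i), & T_{1i}&=a_i(r_i\hat g_i-\tilde g_i), & T_{2i}&=a_ic_i(1-r_iG_i),\\
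T_{3i}&=\tfrac12r_i\hat g_i, & T_{4i}&=-\tfrac12r_ic_i^2, & T_{5i}&=-r_iG_ic_i,
\end{aligned}$$

and

$$\mu_{d,i}=T_{0i}+T_{3i}+T_{4i},\qquad \sigma_{d,i}^2=T_{1i}^2+T_{2i}^2+2T_{3i}^2+2T_{4i}^2+T_{5i}^2.$$

Finally, let

$$\xi_i=\lambda_i(x_i-\mu_i),\qquad \tau_i=\tilde g_i^2a_i^2+\tilde g_i^2+c_i^2,\qquad \varepsilon_d=\max_i\sigma_{d,i}^2.$$

## 2. Conditioning an AR(1) step on its midpoint

In this section $G$, $g$ and the s.p.d. matrix $\Sigma$ are arbitrary.

**Lemma 2.1.** *Let $w=(x+y)/2$. There are a vector $W$, which is an affine function of $w$, and a vector $\eta\sim\mathrm N(0,I)$, independent of $w$, such that*

$$Z=W^T\eta-\tfrac12|W|^2.$$

*Proof.* Let $\Delta=y-x$. The pair $(w,\Delta)$ is a nondegenerate Gaussian vector with density $\tilde\pi_d(x)q(x,y)$. Hence $\Delta=M-C^{1/2}\eta$, where $M=\mathrm E[\Delta\mid w]$ is affine in $w$, the matrix $C$ is constant and s.p.d., and $\eta\sim\mathrm N(0,I)$ is independent of $w$.

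Exchanging $x$ and $y$ fixes $w$ and changes the sign of $\Delta$. The marginal density of $w$ therefore cancels from the ratio that defines $Z$. With $W=2C^{-1/2}M$, what remains is

$$Z=\tfrac12|C^{-1/2}(\Delta-M)|^2-\tfrac12|C^{-1/2}(-\Delta-M)|^2=\tfrac12|\eta|^2-\tfrac12|\eta-W|^2.\qquad\square$$

Put $V=|W|^2$ and $\zeta=W^T\eta/|W|$, with $\zeta=\eta_1$ when $W=0$. The conditional law of $\zeta$ given $w$ is always $\mathrm N(0,1)$. Thus

$$Z=\sqrt V\,\zeta-V/2,\qquad \zeta\sim\mathrm N(0,1)\text{ independent of }w.\tag{3}$$

For a constant $\sigma\ge0$, splitting the integral below at $z=\sigma/2$ gives the familiar formula

$$\mathrm E\big[1\wedge\mathrm e^{\sigma\zeta-\sigma^2/2}\big]=\int_{\mathbb R}\Phi'(z)\wedge\Phi'(z-\sigma)\,\mathrm dz=2\Phi(-\sigma/2).\tag{4}$$

## 3. The log ratio in diagonal form

The pairs $(x_i,y_i)$ are independent, and $Z=\sum Z_i$, where $Z_i$ is the log ratio of the $i$th one-dimensional problem. The next lemma identifies $\mu_{d,i}$, $\sigma_{d,i}^2$ and $\tau_i$ as moments.

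**Lemma 3.1.** *We have*

$$\lambda_i(y_i-x_i)=-\tilde g_i(a_i+\xi_i)+c_i\nu_i,\tag{5}$$

$$Z_i=T_{0i}+T_{1i}\xi_i+T_{2i}\nu_i+T_{3i}\xi_i^2+T_{4i}\nu_i^2+T_{5i}\xi_i\nu_i.\tag{6}$$

*Consequently $\mathrm E[(y_i-x_i)^2]=\tau_i/\lambda_i^2$, $\mathrm E[Z_i]=\mu_{d,i}$ and $\mathrm{Var}[Z_i]=\sigma_{d,i}^2$.*

*Proof.* Work in one coordinate and drop the index. Let $u=\lambda(x-\tilde\mu)=a+\xi$ and $u'=\lambda(y-\tilde\mu)$. Then (1) reads $u'=Gu+c\nu$, which gives (5).

If $x$ were drawn from $\pi^*=\mathrm N(\tilde\mu,\tilde\lambda^{-2})$, the Gaussian pair $(x,y)$ would have equal means and equal variances. Its density $\pi^*(x)q(x,y)$ is therefore symmetric in $x$ and $y$. So $Z$ is the increment, from $x$ to $y$, of $\log(\tilde\pi/\pi^*)=au-\frac12ru^2+\text{const}$. That is,

$$Z=a(u'-u)-\tfrac12r(u'^2-u^2)=-a\tilde gu+ac\nu+\tfrac12r\hat gu^2-rGcu\nu-\tfrac12rc^2\nu^2.$$

Substituting $u=a+\xi$ gives (6). The moments follow because $\xi$, $\nu$, $\xi^2-1$, $\nu^2-1$ and $\xi\nu$ are centered and uncorrelated, with variances $1,1,2,2,1$. $\square$

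## 4. Gaussian targets

### 4.1. Acceptance probability for a Gaussian target

When $\phi_d=0$ we have $\alpha=1\wedge\mathrm e^Z$. We require only that the variance of $Z$ converges and that each coordinate contributes little to it. A condition of this kind is used for HMC in [3].

**Assumption 4.1.** $\sum\sigma_{d,i}^2\to\sigma^2<\infty$ and $\varepsilon_d\to0$.

**Theorem 4.2.** *Under Assumption 4.1, the limit $\mu=\lim\sum\mu_{d,i}$ exists and equals $-\sigma^2/2$. For each $d$ there is a function $Z^*$ of $(x,y)$, distributed as $\mathrm N(\mu,\sigma^2)$ and independent of $w$, such that*

$$\mathrm E[(Z-Z^*)^2]\to0.$$

*In particular, $Z$ converges in distribution to $\mathrm N(\mu,\sigma^2)$, and*

$$\mathrm E[1\wedge\mathrm e^Z]\to2\Phi(-\tfrac\sigma2)=\Phi(\tfrac\mu\sigma)+\mathrm e^{\mu+\sigma^2/2}\,\Phi(-\sigma-\tfrac\mu\sigma).\tag{7}$$

Here and below, $\mu/\sigma$ is read as $0$ if $\sigma=0$.

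This contains [5, Thm. 4.2]. That theorem assumes that $\mu$ and $\sigma^2$ exist and that, for some $\delta>0$,

$$\sum|T_{ji}|^{2+\delta}=\mathrm o(1)\Big(\sum T_{ji}^2\Big)^{1+\delta/2},\qquad j=1,\dots,5.\tag{8}$$

Keeping only the largest term on the left gives $\max_iT_{ji}^2=\mathrm o(1)\sum T_{ji}^2$. Hence $\varepsilon_d=\mathrm o(1)\sum\sigma_{d,i}^2$, and Assumption 4.1 holds.

### 4.2. Squared jump size for a Gaussian target

**Theorem 4.3.** *If $\phi_d=0$ and Assumption 4.1 holds, then, uniformly in $i$,*

$$\mathrm E[(x_i'-x_i)^2]=\frac{\tau_i}{\lambda_i^2}\big(2\Phi(-\sigma/2)+\mathrm o(1)\big).$$

This gives [5, Thm. 4.5] with its error term $E_3$ equal to zero. In that statement $U_1=\tau_i/\lambda_i^2$, and $U_2$ is (7) computed with the $i$th coordinate omitted. Under (8), the omission affects neither the existence nor the values of the limits.

## 5. Non-Gaussian targets

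For $s\in\mathbb R$ let $|x|_s=|A^sx|$. We use two of the three conditions in [5, Assumption 5.2], together with a condition that the steps are small.

**Assumption 5.1.** There are $m,s,s'\in\mathbb R$ and a locally bounded $L:[0,\infty)^2\to[0,\infty)$ such that, for all large $d$ and all $x,z\in\mathbb R^d$,

$$\phi_d(x)\ge m,\qquad |\phi_d(x)-\phi_d(z)|\le L\big(|x-A^{-1}b|_s,|z-A^{-1}b|_s\big)\,|x-z|_{s'}.$$

**Assumption 5.2.** $\sum\lambda_i^{4s-2}$ is bounded in $d$, and $\sum\lambda_i^{4k-2}\tau_i\to0$ for $k=s$ and $k=s'$.

**Lemma 5.3.** *Under Assumptions 5.1 and 5.2, both $\phi_d(x)-\phi_d(y)$ and $\phi_d(x)-\phi_d(w)$ tend to zero in probability.*

*Proof.* Let $z$ be $y$ or $w$. By Lemma 3.1,

$$\mathrm E\big[|x-A^{-1}b|_s^2\big]=\sum\lambda_i^{4s-2}=\mathcal O(1),\qquad \mathrm E\big[|x-z|_k^2\big]\le\sum\lambda_i^{4k-2}\tau_i\to0\quad(k=s,s').$$

So both arguments of $L$ are bounded in probability, and hence so is its value. The remaining factor $|x-z|_{s'}$ tends to zero in probability. $\square$

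### 5.1. Acceptance probability for a non-Gaussian target

Let $\kappa_{d,i}=\mathrm E_{\pi_d}[\xi_i]$, $\gamma_{d,i}=\mathrm E_{\pi_d}[\xi_i^2]$ and $e_i=\kappa_{d,i}T_{1i}+(\gamma_{d,i}-1)T_{3i}$. Norton and Fox express their limit through the corrected parameters

$$\mu_{ng}=\mu+\lim\sum e_i,\qquad \sigma_{ng}^2=\sigma^2+\lim\sum e_i^2.$$

**Theorem 5.4.** *Under Assumptions 4.1, 5.1 and 5.2, these limits exist, with $\mu_{ng}=\mu$ and $\sigma_{ng}=\sigma$. Moreover, for $Z_{ng}\sim\mathrm N(\mu_{ng},\sigma_{ng}^2)$,*

$$\mathrm E_{\pi_d}[\alpha]\to2\Phi(-\tfrac\sigma2)=\mathrm E[1\wedge\mathrm e^{Z_{ng}}]=\Phi\big(\tfrac{\mu_{ng}}{\sigma_{ng}}\big)+\mathrm e^{\mu_{ng}+\sigma_{ng}^2/2}\,\Phi\big(-\sigma_{ng}-\tfrac{\mu_{ng}}{\sigma_{ng}}\big).\tag{9}$$

The following special case is [5, Thm. 5.5], with its implicit eigenvalue bound written out as (iv).

**Corollary 5.5.** *Let $\phi_d$ satisfy Assumption 5.1 and a growth bound $|\phi_d(x)|\le C(1+|x-A^{-1}b|_{s''}^p)$. Put $r=\max\{s,s',s''\}$, and assume the following, with all bounds uniform in $i$.*

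- *(i) $\lim\sum\lambda_i^{4r-2}<\infty$.*
- *(ii) $\tilde r_i$ is bounded, and $\tilde g_i^2a_i^2$, $\tilde g_i^2$ and $\hat g_i$ are $\mathcal O(t_{d,i})$, where $t_{d,i}=\mathcal O(d^{-t})$ for some $t>0$.*
- *(iii) $T_{1i},\dots,T_{5i}$ are $\mathcal O(d^{-1/2})$, and $\sum\sigma_{d,i}^2\to\sigma^2<\infty$.*
- *(iv) $\min_i\lambda_i$ is bounded away from zero.*

*Then (9) holds. Condition (iv) can be omitted if $r\le1/2$ or if $s=s'=r$.*

*Proof.* By (iii), $\varepsilon_d=\mathcal O(1/d)$, so Assumption 4.1 holds. By (ii), $\max_i\tau_i\to0$. For $k=s,s'$ we have

$$\sum\lambda_i^{4k-2}\le(\min_i\lambda_i)^{4(k-r)}\sum\lambda_i^{4r-2},$$

which is bounded by (i) and (iv), or by (i) alone if $k=r$. This gives Assumption 5.2, so Theorem 5.4 applies. Finally, (i) implies (iv) when $r<1/2$, and (i) cannot hold when $r=1/2$. $\square$

The growth bound was not used. Note also that [5, Cor. 5.6] obtains $\mu_{ng}=\mu$ and $\sigma_{ng}=\sigma$ under an additional hypothesis, which Theorem 5.4 shows to be unnecessary.

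### 5.2. Squared jump size for a non-Gaussian target

**Theorem 5.6.** *Under the assumptions of Theorem 5.4, uniformly in $i$,*

$$\mathrm E_{\pi_d}[(x_i'-x_i)^2]=2\Phi(-\sigma/2)\,\frac{\tilde g_i^2(a_i^2+2a_i\kappa_{d,i}+\gamma_{d,i})+c_i^2}{\lambda_i^2}+\mathrm o\Big(\frac{\tau_i}{\lambda_i^2}\Big).$$

Since $\tau_i=\mathcal O(t_{d,i})$ under (ii), this and (9) give [5, Thm. 5.9]. The two constants left undetermined there can be taken to be $v_{d,i}=2\Phi(-\sigma/2)$ and $u_{d,i}=v_{d,i}\kappa_{d,i}\gamma_{d,i}^{-1/2}$.

## 6. Examples

### 6.1. The simplified Langevin algorithm

Take $G=I-\frac h2A$, $g=\frac h2b$ and $\Sigma=hI$. Then $a_i=0$, $c_i^2=h\lambda_i^2$ and $r_i=h\lambda_i^2/4$. With $v_i=h^3\lambda_i^6/16$, one finds $\mu_{d,i}=-v_i/2$ and $\sigma_{d,i}^2=v_i+v_i^2/2$.

Suppose that $\max_ih\lambda_i^2\to0$ and $\sum v_i\to\sigma^2<\infty$. Then Assumption 4.1 holds and $\max_i\tau_i\to0$. Suppose also that either $\phi_d=0$, or Assumption 5.1 holds with $\sum(\lambda_i^{4s-2}+\lambda_i^{4s'-2})$ bounded. The acceptance probability then tends to $2\Phi(-\sigma/2)$, and the expected squared jump in each coordinate is $2h\Phi(-\sigma/2)+\mathrm o(h)$.

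For given eigenvalues, $h$ is asymptotically proportional to $\sigma^{2/3}$. Maximizing $\sigma^{2/3}\Phi(-\sigma/2)$ recovers the acceptance rate $0.574$ of [8, 2, 5].

### 6.2. Eigenvalues that tend to zero

We show that (iv) cannot be deleted from Corollary 5.5 when $r>1/2$. Take $b=0$ and

$$\lambda_i=\frac1i,\qquad G_i=1-\frac1d,\qquad g_i=-\frac1{d\lambda_i},\qquad \Sigma_i=\frac{\hat g_i}{\lambda_i^2},\qquad \phi_d(x)=\cos x_d+\log\mathrm E[\mathrm e^{-\cos x_d}].$$

The function $\phi_d$ is $1$-Lipschitz and $|\phi_d|\le2$. We may therefore choose $s=s'=0$ and $s''=r=1$, and (i) holds because $\sum i^{-2}$ converges.

Here $r_i=0$ and $a_i=1$. Thus $T_{0i}=T_{1i}=-1/d$, $T_{2i}^2=2/d-1/d^2$, and the other $T_{ji}$ vanish. So (ii) and (iii) hold, with $\mu=-1$ and $\sigma^2=2$. By symmetry $\kappa_{d,i}=0$, so $e_i=0$, and (9) would give the limit $\mathrm E[1\wedge\mathrm e^X]$ with $X\sim\mathrm N(-1,2)$.

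However, $x_d$ has variance $d^2$, and $y_d$ given $x_d$ has variance $2d-1$. Modulo $2\pi$, this Gaussian pair therefore converges to a pair $(U,U')$ of independent uniform variables. The sum $\sum_{i<d}Z_i$ is independent of $(x_d,y_d)$ and converges in distribution to $X$, while $Z_d\to0$ in probability. Let $F$ be $\mathrm e^{-\cos}$, normalized so that $\mathrm E[F(U)]=1$. Then

$$\mathrm E_{\pi_d}[\alpha]=\mathrm E\big[\mathrm e^{-\phi_d(x)}\wedge\mathrm e^{-\phi_d(y)+Z}\big]\to\mathrm E\big[F(U)\wedge F(U')\mathrm e^X\big],$$

with $U$, $U'$ and $X$ independent.

Given $X$, the two terms in the minimum have means $1$ and $\mathrm e^X$, so the minimum has mean at most $1\wedge\mathrm e^X$. The inequality is strict for $|X|<2$, because each term is then the smaller one with positive probability. The true limit is thus strictly below the value in (9).

## 7. Discussion

The normal limit of $Z$, the relation $\mu=-\sigma^2/2$, and the insensitivity of the limit to $\phi_d$ all come from (3). High dimension is needed only to make $V$ nearly constant and, for non-Gaussian targets, to bring $w$ close to $x$.

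Every estimate is made under the Gaussian reference measure, so the dependence between coordinates under $\pi_d$ never has to be examined. This avoids a delicate step in [5], where the centered partial sums of the $Z_i$ are treated as a martingale under $\pi_d$. For dependent terms, centering alone does not give that property.

Lemma 2.1 needs neither commuting matrices nor a convergent proposal chain. By (3) and (4), every proposal (1) applied to a Gaussian target has expected acceptance probability exactly $\mathrm E[2\Phi(-\sqrt V/2)]$. This formula may be useful for proposals that cannot be diagonalized together with $A$.

## Appendix A. Proofs of the theorems

### A.1. Proof of Theorem 4.2

Since the pairs $(x_i,y_i)$ are independent, the construction in Lemma 2.1 acts on each coordinate separately. Thus $W_1,\dots,W_d$ are independent Gaussian variables, possibly constant, and $Z_i=W_i\eta_i-\frac12W_i^2$. Put $v_i=\mathrm E[W_i^2]$. Taking means and variances and comparing with Lemma 3.1, we obtain

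$$\mu_{d,i}=-\tfrac12v_i,\qquad \sigma_{d,i}^2=v_i+\tfrac14\mathrm{Var}[W_i^2].\tag{10}$$

Every Gaussian variable $Y$ satisfies

$$\mathrm E[Y^4]=3\,\mathrm E[Y^2]^2-2\,\mathrm E[Y]^4\le3\,\mathrm E[Y^2]^2.\tag{11}$$

Hence $\mathrm{Var}[W_i^2]\le2v_i^2\le2\sigma_{d,i}^4$. For $V=\sum W_i^2$ it follows that

$$\mathrm{Var}[V]\le2\varepsilon_d\sum\sigma_{d,i}^2\to0,\qquad \mathrm E[V]=\sum\sigma_{d,i}^2-\tfrac14\mathrm{Var}[V]\to\sigma^2.$$

So $V\to\sigma^2$ in $L^2$, and $\sum\mu_{d,i}=-\frac12\mathrm E[V]\to-\sigma^2/2$.

Let $Z^*=\sigma\zeta-\sigma^2/2$. By (3), it has law $\mathrm N(\mu,\sigma^2)$ and is independent of $w$. Using $(\sqrt V-\sigma)^2\le|V-\sigma^2|$, we get

$$\mathrm E[(Z-Z^*)^2]=\mathrm E[(\sqrt V-\sigma)^2]+\tfrac14\mathrm E[(V-\sigma^2)^2]\to0.$$

The map $z\mapsto1\wedge\mathrm e^z$ is Lipschitz, so (4) gives the limit in (7). The two expressions for that limit agree because $\mu=-\sigma^2/2$. $\square$

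### A.2. Proof of Theorem 5.4

Write $f=\mathrm e^{-\phi_d}$, so that $0<f\le\mathrm e^{-m}$, $\mathrm E[f(x)]=1$ and $\mathrm E_{\pi_d}[\,\cdot\,]=\mathrm E[f(x)\,\cdot\,]$. Take $Z^*$ from Theorem 4.2 and put $\alpha^*=1\wedge\mathrm e^{Z^*}$. Then

$$|f(x)-f(w)|\le\mathrm e^{-m}|\phi_d(x)-\phi_d(w)|,\qquad |\alpha-\alpha^*|\le|\phi_d(x)-\phi_d(y)|+|Z-Z^*|.$$

Both right-hand sides tend to zero in probability, by Lemma 5.3 and Theorem 4.2. Since $f$, $\alpha$ and $\alpha^*$ are uniformly bounded,

$$f(x)-f(w)\to0\quad\text{and}\quad f(x)\alpha-f(w)\alpha^*\to0\qquad\text{in }L^2.\tag{12}$$

In particular $\mathrm E[f(w)]\to1$. As $Z^*$ is independent of $w$, (4) gives

$$\mathrm E_{\pi_d}[\alpha]=\mathrm E[f(w)]\,\mathrm E[\alpha^*]+\mathrm o(1)\to2\Phi(-\sigma/2).$$

It remains to show that the two corrections vanish. From $f(x)Z-f(w)Z^*=f(x)(Z-Z^*)+(f(x)-f(w))Z^*$ and the Cauchy-Schwarz inequality,

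$$\mathrm E_{\pi_d}[Z]=\mathrm E[f(w)]\,\mathrm E[Z^*]+\mathrm o(1)\to\mu.$$

By (6), and because $\nu$ is independent of $x$, the left side equals $\sum\mu_{d,i}+\sum e_i$. Hence $\sum e_i\to0$.

The variables $\xi_i$ and $(\xi_i^2-1)/\sqrt2$, for $1\le i\le d$, are orthonormal. The coefficients of $f(x)$ along them are $\kappa_{d,i}$ and $(\gamma_{d,i}-1)/\sqrt2$. By the Cauchy-Schwarz and Bessel inequalities,

$$\sum e_i^2\le\sum(T_{1i}^2+2T_{3i}^2)\big(\kappa_{d,i}^2+\tfrac12(\gamma_{d,i}-1)^2\big)\le\varepsilon_d\,\mathrm E[f(x)^2]\le\varepsilon_d\,\mathrm e^{-m}\to0.$$

Thus $\mu_{ng}=\mu$ and $\sigma_{ng}=\sigma$, and the equalities in (9) follow from (4) and (7). $\square$

### A.3. Proof of Theorems 4.3 and 5.6

For uniformity in $i$, it is enough to treat an arbitrary sequence $i=i(d)$. Let $D=\lambda_i^2(y_i-x_i)^2/\tau_i$. Lemma 3.1 and (11) give $\mathrm E[D]=1$ and $\mathrm E[D^2]\le3$.

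The other $d-1$ coordinates satisfy Assumption 4.1 with the same $\sigma$. Let $Z^*$ now be the variable that Theorem 4.2 provides for them. It is independent of $(w_j)_{j\ne i}$, and the two together are independent of $(x_i,y_i)$. Hence $Z^*$ is independent of $(w,D)$.

By (10), $\mathrm E[Z_i^2]\le\varepsilon_d+\varepsilon_d^2/4\to0$, so $Z-Z^*\to0$ in $L^2$ still holds. The derivation of (12) therefore applies to this $Z^*$. It also applies when $\phi_d=0$, where Lemma 5.3 is not needed. Multiplying (12) by $D$ and using the Cauchy-Schwarz inequality gives

$$\mathrm E_{\pi_d}[D\alpha]=\mathrm E[f(w)D]\,\mathrm E[\alpha^*]+\mathrm o(1)=2\Phi(-\sigma/2)\,\mathrm E_{\pi_d}[D]+\mathrm o(1).$$

The expected squared jump is $\tau_i\lambda_i^{-2}\mathrm E_{\pi_d}[D\alpha]$. By (5),

$$\tau_i\,\mathrm E_{\pi_d}[D]=\tilde g_i^2(a_i^2+2a_i\kappa_{d,i}+\gamma_{d,i})+c_i^2,$$

which equals $\tau_i$ when $\phi_d=0$. Both theorems follow. $\square$
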